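# Every Entangled State Gives Unbounded Savings in the Coordination of Some Separable Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much classical communication and common randomness (CR) a given noisy shared state can replace in network coordination. The targets are separable, so they can also be simulated without entanglement. For every finite-dimensional entangled state, bound entangled states included, we construct targets for which the saving is unbounded. In a two-node network with quantum outputs at both nodes, every source $X$ admits a target that the state simulates with CR and no communication, whereas unlimited CR alone requires a rate arbitrarily close to $H(X)$. In a no-communication network, an arbitrarily small rate of copies and just over two bits of CR generate separable states of arbitrarily large common information. In a broadcast network with CR, one copy per letter between the receivers reduces the rate from $\Omega(\log|\mathcal X|)$ to one bit, and the lower bound tolerates a constant error per letter.

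For classical-quantum targets between two nodes, we obtain a dichotomy. The saving per copy is unbounded if Alice can steer Bob's halves of several copies into an entangled state. Otherwise, it is bounded once any depolarizing noise is added. We leave open whether entangled states of the second kind exist.

## I. Introduction

The nodes of a network often need correlated actions rather than each other's data. Coordination theory, as formulated by Cuff, Permuter and Cover [1], asks for the least resources that produce a prescribed correlation. Its basic quantities are Wyner's common information [2] and the tradeoff between communication and common randomness (CR) in channel synthesis [3]. Quantum counterparts include the reverse Shannon theorem [4] and distributed source simulation [5]. See [6] for a survey.

Nator and Pereg [7] studied quantum nodes that share only classical resources. They found single-letter capacities for a two-node network, a no-communication network and a broadcast network, and noted that only separable targets can be simulated. Nodes that hold entanglement can of course produce entangled targets. This leaves the question of whether entanglement also lowers the cost of *separable* targets, and how good the entanglement must be.

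Large savings are known for pure entanglement. EPR pairs reduce the rate of a classical-quantum (c-q) target to the Holevo information [4], and small entangled states can replace much shared randomness in the one-shot generation of classical distributions [8]. In communication complexity, noisy entanglement is studied in [9], and an advantage from a particular bound entangled state is given in [10]. A separate line of work shows that every entangled state outperforms all separable states in some task [11]–[13]. Those results compare fidelities or payoffs, and do not measure the advantage in bits. Nor is such universality automatic for rates, since not every entangled state is useful for classical communication [14].

In this paper, we supply the three networks of [7] with copies of a fixed finite-dimensional state $\tau$. When two of the nodes have quantum outputs, we show that $\tau$ gives unbounded savings on suitable separable targets if and only if it is entangled. No distillability, nonlocality or steerability is assumed. The constructions mix $\tau$ with noise that is cheap to generate and makes the target separable. A classical simulation must spend part of this noise on masking $\tau$, and the remaining part cannot be prepared unless Bob learns about the source.

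The c-q two-node network, in which Alice has no quantum output, is governed by a different property, entanglement annihilation [15], [16]. We prove that this property decides whether the saving per copy is bounded, up to arbitrarily weak noise. As a consequence, every non-annihilating state has a steerable tensor power. This was previously known for states that violate the reduction criterion [17], for distillable states [18], and, as recalled in [19], when the steering party holds a qubit.

Two of our converses use monogamy of entanglement, through the conditioning argument of Raghavendra and Tan [20] and Brandão and Harrow [21]. Hiding a pairing in the input is an idea familiar from the hidden matching problem [22]. Attaching an auxiliary system to expose weak entanglement is in the spirit of Masanes [11].

## II. Problem Definitions

All alphabets and dimensions are finite, and logarithms are in base 2. We write $h$ for the binary entropy, $\mathsf X,\mathsf Z$ for Pauli operators, and $F$ for the swap operator.

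A positive operator, not necessarily normalized, is *separable* if it is a sum of products of positive operators. For more than two systems, we say *fully separable*. These operators form a closed convex cone with the identity in its interior. A *witness* is a Hermitian operator with nonnegative expectation in every product state. Every state outside the cone has a negative expectation for some witness.

### A. Two-Node Network

The target is
$$\omega_{XAB}=\sum_x p_X(x)\,|x\rangle\langle x|\otimes\omega^x_{AB}.$$
We call it separable if every $\omega^x_{AB}$ is separable. If $A$ is trivial, then it is a c-q target, as in [7].

An $(R_0,R_1,E,n)$ code operates as follows. Alice and Bob share a uniform CR element $j\in[2^{nR_0}]$ and $\lfloor nE\rfloor$ copies of $\tau_{ST}$, where Alice holds $S$ and Bob holds $T$. Alice observes $x^n\sim p_X^n$. She applies to her systems an instrument that depends on $(x^n,j)$, producing $A^n$ and a classical message $i\in[2^{nR_1}]$. Bob applies to his systems a channel that depends on $(i,j)$, producing $B^n$. Denote the resulting state by $\widehat\rho_{X^nA^nB^n}$.

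**Definition 1.** A triple $(R_0,R_1,E)$ is achievable for $\omega$ if there are codes with $\|\widehat\rho_{X^nA^nB^n}-\omega^{\otimes n}\|_1\to0$. The CR-assisted capacity $\mathsf C(\omega)$ is the infimum of the rates $R_1$ such that $(R_0,R_1,0)$ is achievable for some $R_0$.

The *per-letter error* of a code is $\|\bar\rho-\omega\|_1$, where $\bar\rho=\frac1n\sum_k\widehat\rho_{X_kA_kB_k}$. It never exceeds the block error.

Every separable target satisfies $\mathsf C(\omega)\le H(X)$, since Alice can describe $x^n$ and the CR can select terms of the separable decompositions.

**Definition 2.** The c-q *exchange rate* of $\tau$ is the largest number of bits that one copy saves,
$$\mathsf V(\tau)=\sup\frac{\mathsf C(\omega)-R_1}{E}.$$
The supremum is over all c-q targets $\omega$ and all achievable triples with $E>0$.

**Definition 3.** The state $\tau_{ST}$ is *annihilating* if, for every $k$ and every $M\ge0$ on $S^k$, the operator $\mathrm{Tr}_{S^k}[(M\otimes I)\tau^{\otimes k}]$ is fully separable on $T_1,\dots,T_k$.

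Equivalently, the map with Choi operator $\tau$ is $\infty$-locally entanglement annihilating [15], [16]. Separable states have this property.

### B. No-Communication Network

Three nodes share CR at a rate $R_0$ and copies of $\tau_{S_1S_2S_3}$ at a rate $E$. Each node applies a local channel that depends on the CR element. A pair $(R_0,E)$ is achievable for $\omega_{ABC}$ if the output can approach $\omega^{\otimes n}$ in trace distance.

Let $\mathsf C_{\rm NC}(\omega)$ be the infimum of the achievable CR rates for $E=0$. By [7],
$$\mathsf C_{\rm NC}(\omega)=\inf I(U;ABC),\tag{1}$$
where the infimum is over all decompositions $\omega=\sum_up(u)\,\theta_A^u\otimes\theta_B^u\otimes\theta_C^u$.

### C. Broadcast Network

Alice observes $x^n$ and sends the same message, at a rate $R_1$, to Bob 1 and Bob 2. All three share CR at a rate $R_0$. The two receivers also share copies of $\tau_{ST}$ at a rate $E$, but they cannot communicate with each other. Alice holds no entanglement. The target is a c-q-q state $\omega_{XB_1B_2}$. Achievability and the per-letter error are defined as above.

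A broadcast code with $E=0$ is also a two-node code with $A=B_1$ and $B=B_2$, because Alice can run the decoder of Bob 1 herself.

## III. Results

### A. Two-Node Network

If $\tau$ is separable, then additional CR can replace its copies, so every achievable triple has $R_1\ge\mathsf C(\omega)$. For every other state, the gap can come arbitrarily close to its largest possible value, $H(X)$.

**Theorem 1.** Let $\tau_{ST}$ be entangled. For every source $p_X$ and every $\varepsilon>0$, there is a separable target $\omega_{XAB}$, with $\dim A=2\dim S$ and $\dim B=2\dim T$, such that
$$(R_0,R_1,E)=(2+\varepsilon,\,0,\,\varepsilon)\ \text{ is achievable},\qquad\text{while}\qquad\mathsf C(\omega)\ge H(X)-\varepsilon .$$

**Remark 1.** Theorem 1 relies on the vanishing error in Definition 1. Theorem 5 gives an unbounded gap at a fixed error.

Next, consider c-q targets. Let $d=\dim T$, and define the depolarized state $\tau_\lambda=(1-\lambda)\tau+\lambda\,\tau_S\otimes I/d$.

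**Theorem 2.**

1. If $\tau$ is not annihilating, then $\mathsf V(\tau)=\infty$. Specifically, there are $k$ and $\gamma>0$, depending only on $\tau$, and c-q targets $\omega_m$, $m\ge1$, such that $(0,m,km)$ is achievable for $\omega_m$ and
$$\mathsf C(\omega_m)\ge\tfrac\gamma4\,m\log m-O(m).$$
2. If $\tau$ is annihilating, then $\mathsf V(\tau_\lambda)\le d^2\log(3d/\lambda)$ for every $\lambda\in(0,1)$.

The non-annihilating states form an open set. Hence, $\tau$ is non-annihilating if and only if $\mathsf V(\tau_\lambda)=\infty$ for some $\lambda\in(0,1)$.

Recall that a state is *steerable* from Alice to Bob [23] if, for some finite family of her measurements, his unnormalized conditional states cannot be written as
$$\sigma_{s|x}=\sum_vp(v)\,p(s|x,v)\,\theta^v,\tag{2}$$
where $x$ is the setting, $s$ is the outcome, and the $\theta^v$ are states.

**Corollary 3.** Every non-annihilating state has a tensor power that is steerable from Alice to Bob. The non-annihilating states include all distillable states, and all entangled states with $\dim S=2$, even those with a positive partial transpose. If some entangled state has $\mathsf V(\tau)<\infty$, or has no steerable tensor power, then there is an undistillable Werner state with a non-positive partial transpose.

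### B. No-Communication Network

**Theorem 4.** Let $\tau_{S_1S_2S_3}$ be a state, where $S_3$ may be trivial.

1. If $\tau$ is fully separable, then every pair that is achievable for a target $\omega$ satisfies $R_0+E\,\mathsf C_{\rm NC}(\tau)\ge\mathsf C_{\rm NC}(\omega)$.
2. Otherwise, for every $L$ and every $\varepsilon>0$, there is a fully separable target $\omega$ with $\mathsf C_{\rm NC}(\omega)\ge L$ for which $(2+\varepsilon,\varepsilon)$ is achievable.

Part 1 is tight for $\omega=\tau$. Thus, over fully separable targets, one copy of $\tau$ is worth exactly $\mathsf C_{\rm NC}(\tau)$ bits of CR. This includes the value $+\infty$ that (1) assigns to entangled states.

### C. Broadcast Network

**Theorem 5.** Let $\tau_{ST}$ be entangled. There are constants $\gamma>0$ and $c$, depending only on $\tau$, such that the following holds. For every $N\ge2$, there is a separable c-q-q target, with a uniform source on $N(N-1)$ letters, for which:

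1. A code with $n=1$, $R_1=1$, $E=1$ and $R_0=N\log6+O(1)$ has zero error.
2. Every code with $E=0$ and per-letter error at most $\gamma/4$, of any length and any CR rate, has
$$R_1\ge\tfrac\gamma8\log N-c .$$

**Remark 2.** Letting Alice act as Bob 1 gives a two-node version. One copy of any entangled state, with CR and no communication, then generates separable targets whose approximation to a fixed accuracy requires arbitrarily many bits without entanglement.

## IV. Two-Node Analysis

We begin with two lemmas. A *classical model* of a state $\sigma_{XAB}$ is a finite decomposition
$$\sigma_{XAB}=\sum_{x,u}p(x,u)\,|x\rangle\langle x|\otimes\alpha_A^{x,u}\otimes\theta_B^u,\tag{3}$$
where $\alpha^{x,u}$ and $\theta^u$ are states. The first lemma is the converse argument of [3], [7], with an output added at Alice's node.

**Lemma 6.** For every code with $E=0$, the state $\bar\rho$ has a classical model with $I(X;U)\le R_1$. If $(R_0,R_1,0)$ is achievable for $\omega$, then $\omega$ has such a model as well.

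*Proof.* Let $V=(i,j)$ consist of the message and the CR element. Let $K$ be uniform on $[n]$, and set $U=(V,K)$. Given $(x^n,V)$, the two outputs are in a product state, and Bob's state depends only on $V$. Hence, $\bar\rho$ has the form (3). The source letters are independent of each other and of the CR, so
$$I(X_K;U)=\frac1n\sum_kI(X_k;V)\le\frac1nI(X^n;V)\le R_1 .$$

Now consider all pairs $(\sigma_{XA}\otimes\theta_B,\,H(X)_\sigma)$ with $X$ classical. They form a compact set in a finite-dimensional space, so their convex hull is compact. This hull consists exactly of the pairs $(\sigma_{XAB},H(X|U))$ that arise from classical models. Taking a limit point along a sequence of codes proves the second claim. ∎

The second lemma is the form of monogamy that we need, and its proof follows [20], [21]. Write $[a]_-=\max(-a,0)$.

**Lemma 7.** Let $W$ be a witness on $(\mathbb C^d)^{\otimes k}$. There is a constant $c_W$ such that, for every $N\ge k$ and every state $\theta$ on $(\mathbb C^d)^{\otimes N}$,
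$$\mathbb E\,[\mathrm{Tr}\,W\theta_{\mathbf i}]_-\le c_W/\sqrt N .$$
Here $\mathbf i$ is a uniformly random ordered $k$-tuple of distinct sites, and $\theta_{\mathbf i}$ is the reduced state on these sites.

*Proof.* Fix an informationally complete POVM $\{\Lambda_y\}$ with $d^2$ outcomes, and expand
$$W=\sum_{y^k}w(y^k)\,\Lambda_{y_1}\otimes\dots\otimes\Lambda_{y_k}$$
with real coefficients. Measure every site of $\theta$. List the outcomes as $Y_1,\dots,Y_N$, in the order given by an independent uniform permutation $\Pi$.

Set $h_r=H(Y_{r+1}|Y^r,\Pi)$, in nats. Since $\Pi$ is uniform, $H(Y_{r+j}|Y^r,\Pi)=h_r$ for all $1\le j\le N-r$. In particular, $h_r$ is nonincreasing, with values in $[0,\ln d^2]$.

Given $(Y^r,\Pi)$, let $P$ be the conditional law of $(Y_{r+1},\dots,Y_{r+k})$, and let $P'$ be the product of its marginals. Then
$$\mathbb E\,D(P\|P')=\sum_{j=0}^{k-1}(h_r-h_{r+j})\le k\,(h_r-h_{r+k-1}).$$
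Put $m=\lfloor N/k\rfloor\ge N/(2k)$, and sum over $r=0,k,\dots,(m-1)k$. It follows that $\mathbb E\,D(P\|P')\le k\ln(d^2)/m$ for one of these values of $r$. Fix that value.

The law $P'$ is obtained by measuring a product of single-site conditional states, so $\mathbb E_{P'}w\ge0$. For the tuple $\mathbf i=(\Pi(r+1),\dots,\Pi(r+k))$, we therefore have
$$\mathrm{Tr}\,W\theta_{\mathbf i}=\mathbb E\big[\mathbb E_Pw\,\big|\,\Pi\big]\ge-\|w\|_\infty\,\mathbb E\big[\|P-P'\|_1\,\big|\,\Pi\big].$$
This tuple is uniform. Pinsker's and Jensen's inequalities now give
$$\mathbb E\,[\mathrm{Tr}\,W\theta_{\mathbf i}]_-\le\|w\|_\infty\sqrt{2k\ln(d^2)/m},$$
as required. ∎

### A. Achievability proof for Theorem 1

**Reaching the boundary of the separable cone.** Let $e_1,e_2,\dots$ be the projectors onto a product basis of $ST$. Choose $g>0$ such that $\tau+gI$ is separable. Let $\ell$ be the first index for which $\tau+g(e_1+\dots+e_\ell)$ is separable, and define
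$$\rho=\tau+g(e_1+\dots+e_{\ell-1}),\qquad e=e_\ell=|a\rangle\langle a|\otimes|b\rangle\langle b| .$$
The operator $\rho$ is not separable, and the separable cone is closed. Thus,
$$t=\min\{t'\ge0:\ \rho+t'e\text{ is separable}\}\tag{4}$$
exists and is positive.

Assign distinct angles $\phi_x\in[0,\pi)$ to the source letters. Let $O_x=\cos\phi_x\,\mathsf X+\sin\phi_x\,\mathsf Z$, with eigenvectors $|\pm_x\rangle$. No two of these observables have a common eigenvector.

**Protocol.** The outputs are $A=SQ$ and $B=TD$, where $Q$ and $D$ are qubits. Fix a large number $\mu$, and let
$$Z=\mathrm{Tr}\rho+\tfrac{4t}3(1+\mu^2).$$
The CR selects one of the following branches.

- With probability $1/Z$, the nodes output a copy of $\tau$ on $ST$, together with $|0\rangle$ on $Q$ and $I/2$ on $D$.
- With probability $g/Z$ for each $l<\ell$, they do the same with $e_l$ in place of $\tau$.
- With the remaining probability, they prepare $e$ on $ST$ and use two common uniform signs $r_1,r_2$. Bob prepares $D$ in the state $\frac12\big(I+(r_1\mathsf X+r_2\mathsf Z)/\sqrt2\big)$. Alice draws a sign $f$ with mean $(r_1\cos\phi_x+r_2\sin\phi_x)/\sqrt2$, and prepares $Q$ in the state $(|0\rangle+\mu f|1\rangle)/\sqrt{1+\mu^2}$.

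Define $\omega^x$ as the output of this protocol. In the last branch, the expectation of $f$ times the state of $D$ is $O_x/4$. Ordering the systems as $ST,Q,D$, we obtain
$$Z\omega^x=\rho\otimes|0\rangle\langle0|\otimes\frac I2+\frac{4t}3\,e\otimes\Big[\big(|0\rangle\langle0|+\mu^2|1\rangle\langle1|\big)\otimes\frac I2+\mu\,\mathsf X\otimes\frac{O_x}4\Big].$$
With $|\chi_\pm\rangle=\frac12|0\rangle\pm\mu|1\rangle$, this can be rewritten as
$$Z\omega^x=(\rho+te)\otimes|0\rangle\langle0|\otimes\frac I2+\frac{2t}3\,e\otimes\sum_\pm|\chi_\pm\rangle\langle\chi_\pm|\otimes|\pm_x\rangle\langle\pm_x| .\tag{5}$$
By (4), the target is separable.

**Rates.** No message is sent. As $\mu\to\infty$, the probability of the last branch tends to one. For large $\mu$, both $1/Z$ and the entropy of the branch variable are therefore below $\varepsilon$.

The i.i.d. sequence of branches can then be generated, with vanishing total variation error, from $n\varepsilon$ uniform bits. The signs take $2n$ more bits. With probability tending to one, at most $n\varepsilon$ letters require a copy of $\tau$. Hence, $(2+\varepsilon,0,\varepsilon)$ is achievable. ∎

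### B. Converse proof for Theorem 1

The minimality of $t$ forces every separable decomposition to use the eigenvectors of $O_x$.

**Lemma 8.** Write $Z\omega^x$ as a finite sum of nonzero terms $|\alpha\rangle\langle\alpha|_{SQ}\otimes|\theta\rangle\langle\theta|_{TD}$. In every term with $\langle1|_Q|\alpha\rangle\ne0$, the vector $|\theta\rangle$ is proportional to $|b\rangle|+_x\rangle$ or to $|b\rangle|-_x\rangle$.

*Proof.* Consider such a term. By (5), the block $\langle1|_Q\,\omega^x\,|1\rangle_Q$ is proportional to $e\otimes I_D$. The corresponding block of the term must be supported within it. Hence,
$$|\alpha\rangle=|\alpha_0\rangle|0\rangle+z|a\rangle|1\rangle,\qquad|\theta\rangle=|b\rangle|\psi\rangle,$$
for some $z\neq0$.

Define the product operators
$$K_\pm=\big(\mu\langle0|\mp\tfrac12\langle1|\big)_Q\otimes\langle\pm_x|_D .$$
Each of them annihilates both $|\chi_+\rangle|+_x\rangle$ and $|\chi_-\rangle|-_x\rangle$. Thus, by (5),
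$$\sum_\pm K_\pm\,Z\omega^x\,K_\pm^\dagger=\mu^2(\rho+te).\tag{6}$$
Every term of the decomposition contributes a separable operator on $ST$ to the left-hand side. The term under consideration contributes $G\otimes|b\rangle\langle b|$, where
$$G=\sum_\pm|\langle\pm_x|\psi\rangle|^2\,|v_\pm\rangle\langle v_\pm|,\qquad|v_\pm\rangle=\mu|\alpha_0\rangle\mp\tfrac z2|a\rangle .$$

Suppose that both overlaps $\langle\pm_x|\psi\rangle$ are nonzero. Then the range of $G$ contains $|v_-\rangle-|v_+\rangle=z|a\rangle$, so $G\ge\eta|a\rangle\langle a|$ for some $0<\eta<\mu^2t$. Subtracting $\eta e$ from (6) leaves a separable operator. That is, $\rho+(t-\eta/\mu^2)e$ is separable, which contradicts (4). Hence, one of the overlaps is zero. ∎

Take any classical model (3) of $\omega$, and fix spectral decompositions of all the states in it. Let $Y$ be the outcome of measuring $Q$ in the computational basis.

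Suppose that $\Pr(X=x,U=u,Y=1)>0$. By Lemma 8, every eigenvector that appears in $\theta^u$ has the form $|b\rangle|\pm_x\rangle$. For a given $u$, this can hold for at most one $x$. Therefore, $X$ can be guessed from $U$ with an error probability of at most
$$\delta=\Pr(Y=0)=\frac{\mathrm{Tr}\rho+4t/3}{Z},$$
which tends to zero as $\mu\to\infty$. By Fano's inequality,
$$I(X;U)\ge H(X)-h(\delta)-\delta\log|\mathcal X|\ge H(X)-\varepsilon$$
for large $\mu$. Lemma 6 completes the proof. ∎

### C. Proof of Theorem 2

**Achievability for Part 1.** Since $\tau$ is not annihilating, there are $k$, an operator $0\le M\le I$ on $S^k$, and a witness $W$ on $T^k$ with $\|W\|_\infty\le1$, such that
$$\mathrm{Tr}[(M\otimes W)\tau^{\otimes k}]=-\gamma<0 .$$

Let $N=km$. The source letter $X$ is a uniform permutation of $[N]$, cut into $m$ ordered $k$-tuples $X^{(1)},\dots,X^{(m)}$. The nodes use $N$ copies of $\tau$ per letter.

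For each $l\in[m]$, Alice measures $\{I-M,M\}$ on the copies listed in $X^{(l)}$, and obtains $s_l\in\{0,1\}$. She sends $s=(s_1,\dots,s_m)$. Bob outputs $s$ and $T_1,\dots,T_N$, in their original order. Define $\omega_m$ as the resulting c-q state. Then $(0,m,km)$ is achievable, with zero error.

**Converse for Part 1.** Take a classical model of $\omega_m$. Measure the register $s$ in each $\theta^u$ and append the outcome to $U$. This changes neither the target nor $I(X;U)$. We may thus assume that $s$ is a function of $U$ and that $\theta^u$ is a state on $T^N$. For each $l$,
$$\mathbb E\big[s_l\,\mathrm{Tr}\,W\theta^U_{X^{(l)}}\big]=-\gamma .\tag{7}$$

Call a tuple $\mathbf i$ *marked* by $u$ if $\mathrm{Tr}\,W\theta^u_{\mathbf i}<-\gamma/2$. The quantity inside the expectation in (7) is always at least $-1$, and it is at least $-\gamma/2$ for an unmarked tuple. Hence, $X^{(l)}$ is marked by $U$ with probability at least $\gamma/2$.

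By Lemma 7 and Markov's inequality, each $u$ marks at most $\nu N^k$ tuples, where $\nu=2c_W/(\gamma\sqrt N)$. For large $m$, we have $\nu\le1$. Specifying first whether the tuple is marked gives
$$H(X^{(l)}|U)\le1+k\log N-\frac\gamma2\log\frac1\nu .$$
Since $H(X)=\log N!\ge N\log N-2N$, we conclude that
$$I(X;U)\ge\frac{\gamma m}2\log\frac1\nu-m-2N=\frac\gamma4\,m\log m-O(m).\tag{8}$$
Lemma 6 gives the bound on $\mathsf C(\omega_m)$. Thus, $(\mathsf C(\omega_m)-m)/(km)\to\infty$.

**Part 2.** Choose a $(\lambda/d)$-net $\mathcal N$ of the states on $T$, in the Hilbert–Schmidt norm. By the volume bound, we may take $|\mathcal N|\le(3d/\lambda)^{d^2}$.

Let $G$ be a traceless Hermitian operator with $\|G\|_2=1$. Its largest eigenvalue $g_1$ is at least $1/d$, so
$$\max_{\theta\in\mathcal N}\mathrm{Tr}\,G\theta\ge g_1-\lambda/d\ge(1-\lambda)g_1 .$$
By the separating hyperplane theorem, the convex hull of $\mathcal N$ contains $(1-\lambda)\theta+\lambda I/d$ for every state $\theta$.

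Now consider a code for a c-q target that uses $\tau_\lambda$. Condition on $(x^n,j)$ and on the message $i$. Since $\tau$ is annihilating, Bob's systems before decoding are in a fully separable state that has been depolarized at each site. This is a mixture of products of states in $\mathcal N$.

Alice can therefore dispense with the copies. She samples $i$, samples a term of that mixture, and sends both. Bob prepares the product state and applies the original decoder. The output is unchanged, and the rate is $R_1+E\log|\mathcal N|$. Hence, $\mathsf V(\tau_\lambda)\le\log|\mathcal N|$. ∎

### D. Proof of Corollary 3

Suppose that the measurements on $\tau^{\otimes km}$ in Subsection IV-C admit a model (2). Then $U=(v,s)$ gives a classical model of $\omega_m$ with $I(X;U)\le m$. For large $m$, this contradicts (8), so $\tau^{\otimes km}$ is steerable.

Next, suppose that $\tau$ is distillable. There are then operators $K_S$ and $K_T$, mapping $S^k$ and $T^k$ to qubits, whose product takes $\tau^{\otimes k}$ as close as we wish to a maximally entangled state, after normalization. Alice applies $K_S$ to two groups of $k$ copies and projects her two qubits onto a maximally entangled state. Bob's conditional state is entangled after he applies $K_T$ to each group. It was therefore not fully separable, and $\tau$ is not annihilating.

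The remaining claims use the reduction to Werner states of Müller-Hermes, Reeb and Wolf [16]. Let $\tau$ be entangled and annihilating, and let $W$ be a witness with $\mathrm{Tr}\,W\tau<0$. The map $\mathcal P(\theta)=\mathrm{Tr}_T[W(I\otimes\theta)]$ is positive, and
$$\mathrm{Tr}\big[F\,(\mathrm{id}\otimes\mathcal P)(\tau)\big]=\mathrm{Tr}\,W\tau .$$
Twirl $(\mathrm{id}\otimes\mathcal P)(\tau)$ by $V\otimes V$, over Haar-random unitaries $V$. The result has the form $\tau'=\alpha I+\beta F$.

This operator is nonnegative on product states, so $\alpha\ge0$ and $\alpha+\beta\ge0$. Also, $\mathrm{Tr}\,F\tau'<0$, so $\beta<0$. Hence, $\tau'$ is a multiple of a Werner state with a non-positive partial transpose, in local dimension $\dim S$.

For any choice of unitaries on the different copies, Alice's unitaries can be absorbed into $M$, while Bob's local positive maps preserve full separability. Averaging over the unitaries shows that $\tau'$ is annihilating, and thus undistillable. This is impossible for $\dim S=2$, since all entangled two-qubit states are distillable [24].

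Finally, a state with $\mathsf V(\tau)<\infty$, or with no steerable tensor power, must be annihilating. If it is also entangled, then $\tau'$ is the claimed Werner state. ∎

## V. No-Communication Network Analysis

For Part 1 of Theorem 4, simulate the $\lfloor nE\rfloor$ copies of $\tau$ using additional CR, at any rate above $E\,\mathsf C_{\rm NC}(\tau)$, and run the given code. The trace distance does not increase under channels, so the total error vanishes.

For Part 2, repeat the construction of Subsection IV-A with $S=S_1$, $T=S_2$, a product basis of all three systems, and full separability in (4). The third node outputs its share of $\tau$, $e_l$ or $e$, according to the branch. The first node draws $X$ privately, uniformly from an alphabet with $\log|\mathcal X|\ge L+\varepsilon$, and includes it in its output. By (5), the target is fully separable. The pair $(2+\varepsilon,\varepsilon)$ is achievable as before.

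Lemma 8 continues to hold for decompositions into fully product terms. Indeed, the support of the block $\langle1|\omega^x|1\rangle$ also forces the third vector to be the third factor of $e$. The subtraction of $\eta e$ from (6) then leaves a fully separable operator, with the same contradiction.

Take any decomposition in (1) and measure the register $X$. This leaves $\omega$ unchanged, and yields a decomposition of the form (3) with an additional product factor for the third node. Data processing and the argument of Subsection IV-B give
$$I(U;ABC)\ge I(U;X)\ge\log|\mathcal X|-\varepsilon\ge L .$$
This proves Theorem 4. ∎

## VI. Broadcast Network Analysis

### A. Achievability proof

Let $\pi$ be the maximally mixed state on $ST$. Choose an integer $t$ such that $\tau+t\pi$ is separable, and put $p=1/(1+9t)$. The source letter is a uniform ordered pair $x=(l,l')$ of distinct elements of $[N]$.

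**Common randomness.** The nodes share a bit $\beta$ with $\Pr(\beta=0)=p$. They also share independent Bloch vectors $r_1,\dots,r_N$, each uniform over the six Pauli eigenstates. A uniform element from a set of size $(1+9t)6^N$ suffices.

**Encoder.** Alice sends $q=1$ if $\beta=0$ or $r_l=-r_{l'}$. Otherwise, she sends $q=0$.

**Decoders.** If $\beta=0$, the receivers keep their halves of $\tau$. Otherwise, each replaces his half by a maximally mixed state. Bob 1 outputs $S$ and a register $Q$ that contains $q$. Bob 2 outputs $T$ and qubits $D_1,\dots,D_N$ with Bloch vectors $r_1,\dots,r_N$.

Define $\omega$ as the output of this code. It remains to show that $\omega$ is separable.

The qubits other than $D_l,D_{l'}$ are maximally mixed and independent of the rest, so we omit them. The event $r_l=-r_{l'}$ has probability $1/6$. Given this event, $D_lD_{l'}$ is in the state $(2I-F)/6$. The $q=1$ block of $\omega^x$ is therefore
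$$p\,\tau\otimes\frac I4+\frac{1-p}{36}\,\pi\otimes(2I-F)=\frac p4(\tau+t\pi)\otimes I+\frac{1-p}{36}\,\pi\otimes(I-F).\tag{9}$$
The right-hand side is separable between the receivers, because $I-F\ge0$ acts only on systems of Bob 2. The $q=0$ block is the product of $\pi$ and a positive operator on $D_lD_{l'}$. Thus, the target is separable. ∎

### B. Converse proof

The decomposition in (9) places a singlet on $D_lD_{l'}$. We show that every classical model needs entanglement on this pair, although each state of Bob 2 can provide it for only a few pairs.

Choose a witness $W$ on $ST$ with $\|W\|_\infty=1$ and $\mathrm{Tr}\,W\tau<0$. Let $F_x$ swap the two qubits named by $x$, and define
$$\gamma=-\frac p2\,\mathrm{Tr}\,W\tau>0,\qquad\Gamma=\sum_x|x\rangle\langle x|\otimes|1\rangle\langle1|_Q\otimes W_{ST}\otimes F_x .$$
Then $\|\Gamma\|_\infty\le1$. Since $\mathrm{Tr}\,F=2$ and $\mathrm{Tr}[F(2I-F)]=0$, the left-hand side of (9) gives $\mathrm{Tr}\,\Gamma\omega=-\gamma$.

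Consider a code with $E=0$ and per-letter error at most $\gamma/4$. By Lemma 6, $\bar\rho$ has a classical model with $I(X;U)\le R_1$. In this model, set
$$G^{x,u}=\mathrm{Tr}_S\big[\big(\langle1|_Q\,\alpha^{x,u}\,|1\rangle_Q\otimes I_T\big)W\big].$$
Since $W$ is a witness of norm one, $0\le G^{x,u}\le I_T$. Moreover,
$$\mathbb E\,\mathrm{Tr}\big[(G^{X,U}\otimes F_X)\,\theta^U\big]=\mathrm{Tr}\,\Gamma\bar\rho\le-\frac{3\gamma}4 .\tag{10}$$

Call $x$ *marked* by $u$ if $\mathrm{Tr}[(G\otimes F_x)\theta^u]<-\gamma/2$ for some $0\le G\le I_T$. The trace inside the expectation in (10) is always at least $-1$. Hence,
$$\Pr(X\text{ is marked by }U)\ge\gamma/4 .\tag{11}$$

We now count the marked pairs. Fix a finite $(\gamma/4)$-net $\mathcal G$ of $\{0\le G\le I_T\}$ in the operator norm. Its size does not depend on $N$. If $x$ is marked by $u$, then some $G\in\mathcal G$ satisfies $\mathrm{Tr}[(G\otimes F_x)\theta^u]<-\gamma/4$.

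For each fixed $G$, the operator $\mathrm{Tr}_T[(G\otimes I)\theta^u]$ is a subnormalized state of $N$ qubits. The swap $F$ is a witness. By Lemma 7, Markov's inequality and the union bound, each $u$ marks at most a fraction $c_0/\sqrt N$ of the pairs, where $c_0=4c_F|\mathcal G|/\gamma$.

The event in (11) thus has probability at most $c_0/\sqrt N$ under $p_X\times p_U$. Applying the data processing inequality to its indicator yields, for $\sqrt N\ge c_0$,
$$R_1\ge I(X;U)\ge\frac\gamma4\log\frac{\sqrt N}{c_0}-1 .$$
For smaller $N$, the right-hand side is negative and the bound holds trivially. This proves Theorem 5. ∎

## VII. Summary and Discussion

The capacities in [7] give the cost of separable correlations when all shared resources are classical. We have shown that, once two nodes have quantum outputs, every finite-dimensional entangled state lowers this cost by an unbounded amount for some targets. It can remove a link of rate nearly $H(X)$ and replace arbitrarily much CR. It can also reduce a broadcast rate to one bit while being held only by the receivers. The targets are built from the given state, and the constant $\gamma$ in Theorem 5 is small when that state is nearly separable.

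For c-q targets between two nodes, we have not shown that every entangled state gives an unbounded saving. Theorem 2 reduces this question to the existence of $\infty$-locally entanglement-annihilating channels that are not entanglement breaking, a problem discussed in [16]. If no entangled state is annihilating, then every entangled state has an infinite exchange rate and a steerable tensor power. If some entangled state is annihilating, then its slightly depolarized versions are entangled states with a finite exchange rate.
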